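\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Solve}{\operatorname{Solve}}

\title{The Price of Nesting in Two-Time-Scale Stochastic Approximation:\\
Minimax Complexity Without a Contractive Fast Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
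We determine, up to logarithmic factors, how many queries are needed to find an $\eps$-approximate fixed point of the non-expansive reduced map of a two-time-scale system. The fast map may itself be merely non-expansive. In place of a contraction gap, we assume that the error of the slow map is at most $P$ times the fast residual. Noise costs $(\sigma_g^2+P^2\sigma_f^2)/\eps^2$ queries. The remaining cost is one fast solve, plus the single-level cost $D_y/\eps$ multiplied by
\[
 1+\min\bigl\{\kappa,\ PL,\ PD_x/\sqrt{\eps D_y}\bigr\}.
\]
Here $\kappa$ is the fast condition number, $L$ is the Lipschitz constant of the fast equilibrium, and $D_x,D_y$ bound the equilibria. The upper bound uses no derivatives, and the lower bound holds for all randomized algorithms.

When $P$ and $L$ are bounded, nesting therefore costs only logarithms, even if neither level contracts. This remains true for any fixed number $m$ of non-expansive time scales, where the complexity is $\widetilde\Theta(\eps^{-1}+\sigma^2\eps^{-2})$. Without a bound on $L$, it is $\widetilde\Theta(\eps^{-(2-2^{1-m})}+\sigma^2\eps^{-2})$.
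\end{abstract}

\section{Introduction}

In two-time-scale stochastic approximation (TTSA), noisy evaluations of two maps are used to solve
\[
 x=f(x,y),\qquad y=g(x,y).
\]
A fast variable follows an equilibrium $x^*(y)$ of the first equation. A slow variable seeks a fixed point of the reduced map $h(y)=g(x^*(y),y)$. We take $h$ to be non-expansive and ask for a point with $\E\norm{h(Y)-Y}^2\le\eps^2$.

For a contractive fast map, Chandak~\cite{chandak} proved a mean-square rate $T^{-1/4+o(1)}$ after $T$ samples. Sarkar and Aggarwal~\cite{sa} attributed this exponent to two effects: the fast iterate lags behind its moving target, and the lag leaks into the slow update. They cancel the leakage to first order with the preconditioner $P_*=\nabla_xg\,(I-\nabla_xf)^{-1}$. This gives $T^{-1/3+o(1)}$ with repeated inner solves, and $T^{-1/2+o(1)}$ with online tracking and derivative oracles. Behind both results is a question about the problem itself: how much work on the fast equation does each slow step require?

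We answer this question for all algorithms. Let $f(\cdot,y)$ be $\mu$-Lipschitz with $\mu\le1$, and put $\kappa=1/(1-\mu)\in[1,\infty]$. Let $x^*$ be $L$-Lipschitz and bounded by $D_x$, and let $h$ have a fixed point of norm at most $D_y$. The cancellation identity of~\cite{sa} says that $g-h\approx-P_*(f-x)$. It suggests measuring leakage against the fast \emph{residual}:
\begin{equation}\label{eq:leak}
 \norm{g(x,y)-h(y)}\le P\norm{f(x,y)-x}.
\end{equation}
This inequality makes sense without derivatives and without a contraction gap. With noise variances $\sigma_f^2$ and $\sigma_g^2$, define
\begin{equation}\label{eq:params}
 N=\frac{D_y}{\eps},\qquad M=\frac{PD_x}{\eps},\qquad
 \sigma^2=\sigma_g^2+P^2\sigma_f^2,\qquad
 \rho=\min\Bigl\{\kappa,\ PL,\ \frac M{\sqrt N}\Bigr\}.
\end{equation}
We prove that the minimax number of queries is, up to logarithmic factors,
\begin{equation}\label{eq:T}
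 \mathcal T(\eps)=(1+\rho)N+\min\{\kappa,M\}+\frac{\sigma^2}{\eps^2}.
\end{equation}
A single non-expansive equation costs $N$ noiseless queries, and $\min\{\kappa,M\}$ is the cost of one fast solve. We call the factor $1+\rho$ the \emph{price of nesting}.

The entry $\kappa$ in $\rho$ is the price of solving the fast equation at every slow step. The other two entries survive when $\kappa=\infty$, where the usual lag estimate gives nothing. The entry $PL$ comes from measuring the motion of the target by its $2$-variation. We use a recursion that forgets at every dyadic time scale. On the fast level, its total squared residual is bounded by the squared $2$-variation of its target. On the slow level, the squared $2$-variation of its iterates is bounded by the errors it receives. These two estimates form a loop with gain $PL$, and no contraction rate enters it.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
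\item \textbf{A barrier for every algorithm.} Any randomized method needs $\Omega(\mathcal T(\eps))$ queries (Theorem~\ref{thm:lower}).
\item \textbf{A matching black-box method.} $\widetilde O(\mathcal T(\eps))$ queries suffice (Theorem~\ref{thm:upper}). Under the assumptions for which~\cite{sa} obtains $T^{-1/4+o(1)}$, this gives $\widetilde O(T^{-1})$. If both levels contract and $PL$ is bounded, the two condition numbers add rather than multiply (Corollary~\ref{cor:add}).
\item \textbf{A dichotomy for $m$ time scales.} The optimal noiseless exponent of $1/\eps$ is $1$ when the equilibria are uniformly Lipschitz, and $2-2^{1-m}$ otherwise. The noise term is $\sigma^2/\eps^2$ in both cases (Theorem~\ref{thm:multi}).
\end{enumerate}

The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of logarithms, which we do not optimize. No bound depends on the dimensions.

\section{Related work and positioning}

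\paragraph{Two time scales.}
The classical theory is due to Borkar~\cite{borkar97}, who later gave an asymptotic treatment of iterates that need not converge to a point~\cite{borkar24}. The finite-time results closest to ours are~\cite{chandak,sa}, and both require a contractive fast map. The lower bound in~\cite{sa} concerns the Krasnoselskii--Mann update with a prescribed schedule. Other recent work studies the bias of nonlinear TTSA~\cite{sa2,lbg} and sufficient time-scale separation for interconnected fixed-point iterations~\cite{carnevale}.

\paragraph{One non-expansive equation.}
The optimal noiseless complexity is $\Theta(D_y/\eps)$~\cite{lieder,parkryu}. With noise, $\widetilde O(D_y/\eps+\sigma^2/\eps^2)$ is attained by recursive regularization~\cite{allenzhu,chenluo} and by an inertial iteration~\cite{yang}. Our solver uses the regularization schedule of~\cite{allenzhu,chenluo}. The additional property we need is a bound on the $2$-variation of its queries.

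\paragraph{Dynamic regret.}
Haar features were used to compete with moving comparators by Zhang, Cutkosky and Paschalidis~\cite{zcp}. Jacobsen and Orabona~\cite{jo} obtained regret bounds in terms of squared path lengths at dyadic scales. The regret part of Lemma~\ref{lem:dyadic} is a variant of their idea. We also retain a negative term that controls the variation of the learner itself, which lets us compose the estimate across levels.

\paragraph{Multilevel estimation and inexact oracles.}
We reduce bias with the coupled-sum estimator of Rhee and Glynn~\cite{rg}, a randomized form of multilevel Monte Carlo~\cite{giles}. Such estimators have been applied to inner solvers in~\cite{asi,akw}. In our method each accuracy level keeps its own tracker from one slow step to the next. Accuracy schedules for a given outer method are studied in~\cite{vdg}.

\paragraph{Lower-bound techniques.}
We use randomly embedded chains~\cite{ws,cdhs}, starting from a thresholded version of the signed cyclic shift in~\cite{parkryu}. Inserting an inner chain into each link of an outer chain is familiar from min--max lower bounds~\cite{ltzj,zygkh}. Here the fast equilibrium must also stay small, which we arrange through a running maximum.

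\paragraph{Summary of positioning.}
To our knowledge, the characterization \eqref{eq:T}, its validity for a non-expansive fast map, and the dichotomy for $m$ time scales are new.

\section{Setting and assumptions}

All spaces are Euclidean and all maps are Borel. The maps $f$ and $g$ are defined on $\R^{d_x}\times\R^{d_y}$.

\subsection{Mean fields and reduced map}

\begin{assumption}[Non-expansive fast map]\label{as:fast}
Each $f(\cdot,y)$ is $\mu$-Lipschitz, where $\mu\in[0,1]$. It has a fixed point $x^*(y)$ with $\norm{x^*(y)}\le D_x$. The selection $x^*$ is $L$-Lipschitz, where $L\in[0,\infty]$ and $L=\infty$ imposes no condition.
\end{assumption}

\begin{assumption}[Residual leakage]\label{as:leak}
With $h(y)=g(x^*(y),y)$, inequality \eqref{eq:leak} holds for all $(x,y)$, where $0<P<\infty$.
\end{assumption}

\begin{assumption}[Non-expansive reduced map]\label{as:slow}
The map $h$ is non-expansive and has a fixed point $y^*$ with $\norm{y^*}\le D_y$.
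\end{assumption}

\begin{remark}[Scope of the leakage condition]\label{rem:leak}
If $\mu<1$ and $g$ is $L_g$-Lipschitz in $x$, then \eqref{eq:leak} holds with $P=\kappa L_g$, because $\norm{x-x^*(y)}\le\kappa\norm{f(x,y)-x}$. The best constant can be much smaller. For affine maps it is $\norm{P_*}$. It stays finite for singular $I-\nabla_xf$ whenever $\nabla_xg=P_*(I-\nabla_xf)$ has a solution $P_*$.

The fast fixed point need not be unique, and \eqref{eq:leak} makes $h$ independent of the selection. Lipschitz continuity of $g$ cannot replace \eqref{eq:leak} when $\mu=1$. The scalar problems $f=(1-\eta)x\pm\eta$, $g=x$ have $h=\pm1$, and under unit Gaussian noise it takes order $\eta^{-2}$ queries to distinguish them.
\end{remark}

\subsection{Stochastic oracles and minimax complexity}

\begin{assumption}[Bounded variance]\label{as:noise}
A primitive query $(x,y)$ returns $\mathsf F(x,y;\zeta)$ and $\mathsf G(x,y;\zeta)$ for a fresh independent sample $\zeta$. Their means are $f(x,y)$ and $g(x,y)$. Their mean-square errors are at most $\sigma_f^2$ and $\sigma_g^2$.
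\end{assumption}

An algorithm knows the constants above, may randomize, and may query anywhere. It is \emph{$\eps$-accurate} if $\E\norm{h(Y)-Y}^2\le\eps^2$ for its output $Y$ on every instance, in every dimension. Let $T^*(\eps)$ be the infimum, over such algorithms, of the worst-case expected number of primitive queries.

\section{A barrier for all algorithms}

Each term of \eqref{eq:T} is unavoidable, and the first two are present without noise.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that $T^*(\eps)\ge c\,\mathcal T(\eps)$ whenever $N\ge8$ and $M\ge2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The hard reduced map passes information along a chain of about $N$ coordinates. Each link is routed through about $\rho$ fast coordinates, and one query advances by one coordinate. The instances for the noise term are affine with known Jacobians, so neither derivative oracles nor access to $P_*$ can reduce that term.

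\section{Tracking without contraction}

Fix an integer $J\ge1$ and put $\ell=J+1$. We write $A\lesssim B$ for $A\le C\ell^CB$ with an absolute constant $C$.

\subsection{Variation and error energy}

The squared $2$-variation of a finite sequence $q$ is
\[
 V(q)=\max_{k_0<k_1<\dots<k_r}\ \sum_{i<r}\norm{q_{k_{i+1}}-q_{k_i}}^2 .
\]
We write $V(a,q)$ or $V(q,a)$ when a point $a$ is prepended or appended. The function $\sqrt V$ is a seminorm. Deleting terms, or repeating them in place, does not increase $V$. An $L$-Lipschitz map increases it by a factor of at most $L^2$.

Our subroutines serve as oracles for one another, so we allow an oracle to have memory and bias. An oracle for a map $\Phi$ answers its $k$th query $q_k$ with $\Phi(q_k)+\xi_k+b_k$. Here $b_k$ is the conditional mean of the error given the entire history at the time of the query. The \emph{error energy} of a run is
\begin{equation}\label{eq:energy}
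 \W=\E\Bigl[\sum_k\norm{\xi_k}^2+\Bigl(\sum_k\norm{b_k}\Bigr)^2\Bigr].
\end{equation}
The number of queries is bounded but may be random, and the decision to make another one depends only on the history. The energies of disjoint groups of queries sum to at most $\W$.

Our maps have linear growth, and our algorithms form a bounded number of linear combinations of oracle answers. All random vectors below are therefore square integrable.

\subsection{The dyadic recursion}

Let $[k]_j=2^j\lfloor k/2^j\rfloor$. Given an anchor $a$, a step $\beta>0$ and inputs $v_0,v_1,\dots$, define
\begin{equation}\label{eq:dyadic}
 z_k=a-\frac\beta\ell\sum_{j=0}^{J}\ \sum_{i=[k]_j}^{k-1}v_i .
\end{equation}
This averages $\ell$ copies of the usual stochastic approximation update. Copy $j$ is reset to $a$ every $2^j$ steps.

\begin{lemma}[Variation of the target controls variation of the iterates]\label{lem:dyadic}
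Run \eqref{eq:dyadic} for $K\le2^J$ steps with $v_k=p_k+\xi_k+b_k$. Suppose that $\{k<K\}$, $z_k$ and a target $u_k$ are $\F_k$-measurable, and that $\E[\xi_k\mid\F_k]=0$. The vectors $b_k$ are arbitrary, and $\W$ is given by \eqref{eq:energy}. Then
\[
 \E\sum_{k<K}\ip{p_k}{z_k-u_k}+\frac{\E V(z)}{64\beta\ell^2}
 \le\beta\,\E\sum_{k<K}\norm{p_k}^2+\frac{2\ell^2}\beta\,\E V(a,u)+19\beta\ell^2\,\W .
\]
\end{lemma}

The proof is in Appendix~\ref{app:dyadic}.

\section{Nested algorithms}

The method has three components. Their guarantees are proved in Appendix~\ref{app:components}.

Recall that $B$ is $c$-cocoercive if $\ip{Bz-Bz'}{z-z'}\ge c\norm{Bz-Bz'}^2$. If $T$ is non-expansive, then $I-T$ is $\frac12$-cocoercive. The sum of a $\frac1{c_1}$-cocoercive map and a $\frac1{c_2}$-cocoercive map is $\frac1{c_1+c_2}$-cocoercive.

\subsection{A solver whose queries have small variation}

The procedure $\Solve(B,a,\lambda,n)$ approximates the zero of a $\lambda$-strongly monotone map $B$, where $0<\lambda\le1$. It has $S=J+\lceil\log_2(1/\lambda)\rceil$ phases. Set $a_1=a$, and $(B_i,\lambda_i)=(B,\lambda)$ for $i\le J$. For $i\ge J$ set
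\[
 B_{i+1}(z)=B_i(z)+\lambda_i(z-a_{i+1}),\qquad\lambda_{i+1}=2\lambda_i .
\]
Phase $i$ runs \eqref{eq:dyadic} for $n$ steps with anchor $a_i$ and step $\beta_i=64\ell^2/(\lambda_in)$. The input $v_k$ is the estimate of $B_i(z_k)$ obtained from one query to an oracle for $B$. The phase ends with $a_{i+1}=\frac1n\sum_{k<n}z_k$. The output is $w=a_{S+1}$.

\begin{proposition}[Solver]\label{prop:solve}
Let $B$ be $\lambda$-strongly monotone and $\frac13$-cocoercive, with zero $z^*$. Both $B$ and $a$ may depend on the history before the call. Suppose $640\ell^2/\lambda\le n\le2^J$, and put $d^2=\E\norm{a-z^*}^2$. The query sequence $q$ starts at $a$ and has at most $2Jn$ terms. If the answers have energy $\W$, then
\[
 \E\norm{B(w)}^2\le\frac{4^{-J}}{20}d^2+C\ell^6\frac{\W}{n^2},
 \qquad
 \E V(q,w)\lesssim d^2+\frac{\W}{(\lambda n)^2}.
\]
\end{proposition}

\subsection{The fast tracker}

A tracker has parameters $(\tau,n)$, an initial point $x_0$, and an oracle for $(f,g)$. It maintains one run of \eqref{eq:dyadic} with anchor $x_0$ and step $\frac14$. On receiving its $k$th slow point $y_k$, it does the following.
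\begin{enumerate}
\item With $B^{k}(x)=x-f(x,y_k)+(x-z_k)/\tau$, compute
\[
 w_k=\Solve\bigl(B^{k},z_k,1/\min\{\tau,\kappa\},n\bigr).
\]
\item Query $(w_k,y_k)$ another $n$ times, and let $\hat f_k,\hat g_k$ be the averaged answers.
\item Use $v_k=\tau(w_k-\hat f_k)$ as the next input to \eqref{eq:dyadic}, and return $\hat g_k$.
\end{enumerate}
One call makes at most $2\ell n$ queries. For slow points $y_0,\dots,y_{K-1}$, put
\begin{equation}\label{eq:U}
 U=\E V\bigl(x_0,x^*(y_0),\dots,x^*(y_{K-1})\bigr).
\end{equation}

\begin{proposition}[Tracker]\label{prop:track}
Let Assumptions~\ref{as:fast} and~\ref{as:leak} hold. Suppose $1\le\tau\le2^J$ and $640\ell^2\min\{\tau,\kappa\}\le n\le2^J$. Let the tracker receive $K\le2^J$ adaptively chosen points. Let $\W^f,\W^g$ be the energies of the two components of its oracle, and let $q^x$ be the sequence of fast components of its queries. Then
\[
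 \E\sum_{k<K}\norm{\hat g_k-h(y_k)}^2\lesssim\frac{P^2U}{\tau^2}+\frac{P^2\W^f+\W^g}{n^2},
 \qquad
 \E V(q^x)\lesssim U+\frac{\tau^2}{n^2}\W^f .
\]
\end{proposition}

\subsection{An oracle for the reduced map}

A tracker has small total squared error, but its errors may all point the same way. Randomization converts this bias into variance.

To answer up to $H$ queries, put $Q=\lceil\log_2H\rceil$ and keep trackers $j=0,\dots,Q$. Tracker $j$ has parameters $(2^j\tau,2^jn)$, initial point $x_0$, and its own independent copy of the oracle for $(f,g)$. At a query $y_k$, draw a fresh $R\in\{0,\dots,Q\}$ with $\Pr(R\ge j)=2^{-j}$. Call trackers $0,\dots,R$ at $y_k$ and combine their answers as
\begin{equation}\label{eq:ml}
 \hat h_k=2^R\hat g^{(R)}-\sum_{j<R}2^j\hat g^{(j)} .
\end{equation}

\begin{proposition}[Reduced oracle]\label{prop:oracle}
Let Assumptions~\ref{as:fast} and~\ref{as:leak} hold. Suppose $\tau\ge1$, $n\ge640\ell^2\min\{\tau,\kappa\}$ and $2H\max\{\tau,n\}\le2^J$. On any adaptive sequence of $K\le H$ queries, with $U$ as in \eqref{eq:U}, the oracle \eqref{eq:ml} for $h$ has energy
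\[
 \W\lesssim\frac{P^2U}{\tau^2}+\frac1{n^2}\sum_{j=0}^Q\bigl(P^2\W_j^f+\W_j^g\bigr),
\]
where $\W_j^f,\W_j^g$ are the energies received by tracker $j$. Each tracker makes at most $2\ell n\,\E K$ queries in expectation. In particular, with primitive oracles,
\begin{equation}\label{eq:Wprim}
 \W\lesssim\frac{P^2U}{\tau^2}+\frac{\sigma^2\,\E K}{n}.
\end{equation}
\end{proposition}

\section{Main total-sample guarantees}

The complete algorithm applies $\Solve$ to $y\mapsto y-h(y)+y/(2N)$, using \eqref{eq:ml} as its oracle. If $\kappa<M$, it first computes $x_0$ by one fast solve. Proposition~\ref{prop:solve} bounds the variation of the slow queries in terms of $\W$, and \eqref{eq:Wprim} bounds $\W$ in terms of that variation. Taking $\tau$ slightly larger than $PL$ closes the loop.

\begin{theorem}[Minimax complexity]\label{thm:upper}
Let Assumptions~\ref{as:fast}--\ref{as:noise} hold and let $N\ge1$. With the parameters in Appendix~\ref{app:main}, the algorithm is $\eps$-accurate. Its expected number of primitive queries is at most
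\[
 C\,\mathcal T(\eps)\,\log^C\bigl(2+N+M+\sigma/\eps\bigr)
\]
for an absolute constant $C$. Hence $T^*(\eps)=\widetilde\Theta(\mathcal T(\eps))$ for $N\ge8$ and $M\ge2$.
\end{theorem}

For a fast map that is only non-expansive, with the other constants fixed, the optimal mean-square residual after $T$ queries is thus
\[
 \widetilde\Theta\bigl(T^{-2}+\sigma^2T^{-1}\bigr)\quad\text{if }L<\infty,
 \qquad
 \widetilde\Theta\bigl(T^{-4/3}+\sigma^2T^{-1}\bigr)\quad\text{if }L=\infty .
\]
We record two consequences for contractive fast maps. The first covers the black-box model of~\cite{sa}.

\begin{corollary}[Compact black-box model]\label{cor:compact}
Let $\mathcal X,\mathcal Y$ be compact convex sets of diameters $D_x,D_y$. Suppose that $f(\cdot,y)$ is a $\mu$-contraction, $x^*(\mathcal Y)\subseteq\mathcal X$, and $h:\mathcal Y\to\mathcal Y$ is non-expansive. On $\mathcal X\times\mathcal Y$, let $g$ be $L_g$-Lipschitz in $x$ and let Assumption~\ref{as:noise} hold. For $\eps\le D_y$, an $\eps$-accurate point of $\mathcal Y$ can be found with an expected number
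\[
 \widetilde O\Bigl(\frac{\kappa D_y}\eps+\frac{\sigma_g^2+\kappa^2L_g^2\sigma_f^2}{\eps^2}\Bigr)
\]
of queries, all in $\mathcal X\times\mathcal Y$.
\end{corollary}

\begin{corollary}[Condition numbers add]\label{cor:add}
In Theorem~\ref{thm:upper}, suppose that $\kappa<\infty$ and that $h$ is a contraction with factor $1-1/\kappa_y$. Then $\eps$-accuracy is attained with expected cost
\[
 \widetilde O\bigl(\kappa+(1+\min\{\kappa,PL\})\kappa_y+\sigma^2/\eps^2\bigr).
\]
\end{corollary}

The theorem and both corollaries are proved in Appendix~\ref{app:main}.

\section{Any number of non-expansive time scales}

Proposition~\ref{prop:oracle} eliminates one variable, and it does not require $h$ to be non-expansive. It can therefore be iterated. Consider variables $z_1,\dots,z_m$, ordered from slowest to fastest. Let $\Phi_i$ be a self-map of the space of $(z_1,\dots,z_i)$.

\begin{assumption}[Hierarchy]\label{as:multi}
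For $2\le i\le m$, write $y=(z_1,\dots,z_{i-1})$, $x=z_i$ and $\Phi_i=(g,f)$. This pair satisfies Assumptions~\ref{as:fast} and~\ref{as:leak} with $\mu=1$, $D_x=D$ and constants $L,P$. Its reduced map is $\Phi_{i-1}$. The map $\Phi_1$ is non-expansive and has a fixed point of norm at most $D$. The primitive oracle is unbiased for $\Phi_m$ with variance at most $\sigma^2$.
\end{assumption}

Let $T_m^*(\eps)$ be the minimax expected cost of finding $Z$ with $\E\norm{\Phi_1(Z)-Z}^2\le\eps^2$. Nesting $m$ optimal solvers, each run for $1/\eps$ steps, would use $\eps^{-m}$ queries. The true noiseless exponent is below $2$ for every $m$.

\begin{theorem}[Dichotomy]\label{thm:multi}
Fix $m\ge1$, $P,D\ge1$ and $L\in[0,\infty]$. Uniformly in $\sigma\ge0$ and $0<\eps\le1/8$,
\[
 T_m^*(\eps)=
 \begin{cases}
 \widetilde\Theta\bigl(\eps^{-1}+\sigma^2\eps^{-2}\bigr),&L<\infty,\\[2pt]
 \widetilde\Theta\bigl(\eps^{-(2-2^{1-m})}+\sigma^2\eps^{-2}\bigr),&L=\infty.
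 \end{cases}
\]
The hidden constants and powers of $\log(1/\eps)$ depend only on the fixed parameters.
\end{theorem}

The proof is in Appendix~\ref{app:multi}.

\section{Conclusion}

The work that a slow step requires on the fast equation is $1+\min\{\kappa,PL,PD_x/\sqrt{\eps D_y}\}$, up to logarithms. A contraction gap is one of three ways to keep it small. A bound on the leakage is enough to attain the optimal rate, and the leakage preconditioner never has to be estimated.

Our method is nested, needs the problem constants, and carries large logarithmic factors. The lower bound uses high-dimensional instances. We leave open the exact logarithms, the complexity in fixed dimension, and whether a single-loop method attains \eqref{eq:T}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $a>0$ and put $\phi_\delta(t)=(\min\{t,a\}-\delta)_+$ for $\delta>0$. These functions are $1$-Lipschitz, take values in $[0,a]$, and satisfy $\phi_\delta\circ\phi_{\delta'}=\phi_{\delta+\delta'}$.

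Call a bounded map $\Phi:\R^K\to\R^K$ a \emph{$\delta$-chain of length $K$} if the following holds. Whenever $0\le t<K$ and $z_j\le\delta$ for all $j>t$,
\[
 \Phi(z)=\Phi(z_1,\dots,z_t,0,\dots,0),\qquad
 \Phi_{j+1}(z)=\phi_\delta(z_j)\quad\text{for }\max\{t,1\}\le j<K .
\]
In this appendix subscripts denote coordinates. For such $z$, the vector $\Phi(z)$ is supported on the first $t+1$ coordinates.

\paragraph{Step 1: the slow chain.}
For $K\ge2$, take $a=4\eps\sqrt K$, $\delta=a/(2K)$ and
\begin{equation}\label{eq:base}
 h_1(y)=a-\phi_\delta(y_K),\qquad h_{j+1}(y)=\phi_\delta(y_j).
\end{equation}
This is a non-expansive $\delta$-chain. It maps $[0,a]^K$ into itself, so it has a fixed point of norm at most $4\eps K$.

Suppose $y_K\le\delta$ and let $r=y-h(y)$. Then $y_1=a+r_1$, and
\[
 \min\{y_{j+1},a\}\ge\min\{y_j,a\}-\delta-|r_{j+1}| .
\]
Summing gives $\norm r_1\ge a-K\delta=a/2$. Thus
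\begin{equation}\label{eq:hard}
 y_K\le\delta\quad\Longrightarrow\quad\norm{h(y)-y}\ge2\eps .
\end{equation}

\paragraph{Step 2: subdividing the links.}

\begin{lemma}\label{lem:sub}
Let $h$ be any $\delta$-chain of length $K\ge2$, and let $n\ge1$. There is a $\frac{\delta}{n+1}$-chain $(g,f)$ in variables $y\in\R^K$ and $x\in\R^{(K-1)n}$, with last coordinate $y_K$, that has the following properties. The map $f(\cdot,y)$ is non-expansive, the reduced map is $h$, the equilibrium $x^*$ is $2\sqrt n$-Lipschitz, and
\[
 \norm{x^*(y)}\le a\sqrt n,\qquad
 \norm{g(x,y)-h(y)}\le\sqrt n\,\norm{f(x,y)-x}.
\]
\end{lemma}

\begin{proof}
Let $\delta'=\delta/(n+1)$ and $\phi=\phi_{\delta'}$, and write $\phi^j$ for the $j$-fold composition. For $1\le t<K$ put
\[
 s_t(y)=\max_{j\ge t}\phi(y_j)-\max_{j>t}\phi(y_j).
\]
The $s_t$ are nonnegative and sum to at most $a$, so $\norm s\le a$.

As a function of $v=(\phi(y_j))_j$, the map $s$ is continuous, and it is linear on each cone where the order of the $v_j$ is fixed. In the interior of such a cone, let $t_1<\dots<t_r=K$ be the indices with $v_t=\max_{j\ge t}v_j$. Then $s_{t_i}=v_{t_i}-v_{t_{i+1}}$ for $i<r$, and all other entries vanish. This linear map has norm at most $2$. Hence $s$ is $2$-Lipschitz in $y$.

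Define $g_1=h_1(y)$ and, for $1\le t<K$ and $1\le j<n$,
\[
 f_{t,1}=s_t(y),\qquad f_{t,j+1}=\phi(x_{t,j}),\qquad
 g_{t+1}=h_{t+1}(y)+\phi(x_{t,n})-\phi^n(s_t(y)).
\]
The map $f(\cdot,y)$ is non-expansive, with fixed point $x^*_{t,j}=\phi^{j-1}(s_t(y))$. The bounds on $x^*$ and the identity $g(x^*(y),y)=h(y)$ follow. By induction along block $t$,
\[
 |g_{t+1}-h_{t+1}|\le|x_{t,n}-x^*_{t,n}|\le\sum_{j=1}^n|f_{t,j}-x_{t,j}| .
\]
Cauchy--Schwarz gives the leakage bound.

Order the coordinates as $y_1,x_{1,1},\dots,x_{1,n},y_2,\dots,y_K$. If all of them are at most $\delta'$, then $f=0$ and $g=h(0)$, as the definition requires. Now suppose that all coordinates after one of $y_t,x_{t,1},\dots,x_{t,n}$ are at most $\delta'$. Replacing them by zero changes none of $h(y)$, $s(y)$ and $\phi(x_{i,j})$. For $i\ge t$ we have $s_i=\phi(y_i)$ and $h_{i+1}=\phi_\delta(y_i)=\phi^n(s_i)$. Therefore $f_{i,1}=\phi(y_i)$ and $g_{i+1}=\phi(x_{i,n})$. Every output coordinate after $y_t$ is thus $\phi$ of the preceding input coordinate, which proves the chain property.
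\end{proof}

\paragraph{Step 3: hiding the coordinates.}
Consider a $\delta$-chain of length $K'$ whose coordinates are divided into levels. Suppose that its last coordinate belongs to the slowest level, and that the reduced residual is at least $2\eps$ whenever that coordinate is at most $\delta$. Conjugate the chain by a positive diagonal rescaling that fixes the slowest level, and call the result $\bar\Phi$. We show that if $\bar\Phi$ belongs to a problem class, then that class has complexity at least $K'/2$.

Place the coordinates of each level at uniformly random distinct positions in its own copy of $\R^d$. Let $\mathsf U$ be this embedding. Let $\Pi$ project each level onto a centered ball containing the corresponding range of $\bar\Phi$, with radius independent of $d$. Use the noiseless oracle
\[
 \widetilde\Phi(z)=\mathsf U\,\bar\Phi(\mathsf U^\top\Pi z).
\]
Its equilibria and reduced maps arise from those of $\bar\Phi$ by the same formula, so their norm and Lipschitz bounds are preserved. So are the Lipschitz bounds on the fast maps. Since $\Pi$ fixes the values of $\widetilde\Phi$, on each level the residual of $\widetilde\Phi$ at $z$ is at least that of $\bar\Phi$ at $\mathsf U^\top\Pi z$. The same holds for the reduced maps. Hence the leakage bounds and the residual lower bound are also preserved.

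Fix the random seed of the algorithm and treat its output as one more query. Simulate it, answering query $t$ as if all chain coordinates of index at least $t$ were zero after projection. That answer is supported on the first $t$ chain coordinates. By induction, simulated query $t$ depends only on the positions of the first $t-1$.

After projection, the number of entries of a query that exceed the smallest rescaled threshold is bounded independently of $d$. Each remaining chain coordinate is conditionally uniform over at least $d-K'$ positions. By a union bound, for large $d$ the following event has probability at least $3/4$: for every $t\le K'$, all chain coordinates of index at least $t$ in projected query $t$ are at most their thresholds. On this event the chain property shows that the simulated and real runs agree up to query $K'$. If, in addition, the algorithm makes fewer than $K'$ queries, its residual is at least $2\eps$.

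For an $\eps$-accurate algorithm, such a residual has probability at most $1/4$ by Markov's inequality. It therefore makes at least $K'$ queries with probability at least $1/2$. For some embedding, its expected cost is at least $K'/2$.

\paragraph{Step 4: the term $(1+\rho)N$.}
Take $K=\lfloor N/4\rfloor$ in \eqref{eq:base}. If $\rho<6$, use $g=h$ and $f=0$. Step~3, applied to $h$ alone, gives $T^*\ge K/2$.

Otherwise apply Lemma~\ref{lem:sub} with $n=\lfloor\rho/6\rfloor$. Let $\nu=n/(n+1)$ and multiply coordinate $x_{t,j}$ by
\begin{equation}\label{eq:weights}
 \nu^{\,j-n}\sqrt n/P\ \in\ \bigl[\sqrt n/P,\ 3\sqrt n/P\bigr].
\end{equation}
The rescaled fast map is $\nu$-Lipschitz in $x$, and $\nu\le\mu$ because $n+1\le\kappa$. The leakage constant is at most $P$. The equilibrium has Lipschitz constant at most $6n/P\le L$, and its norm is at most
\[
 3na/P\le6n\eps\sqrt N/P\le D_x .
\]
The instance thus belongs to the class. By \eqref{eq:hard} and Step~3, $T^*\ge(K-1)(n+1)/2$. In both cases $T^*\ge c(1+\rho)N$.

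\paragraph{Step 5: the term $\min\{\kappa,M\}$.}
By Step~4 we may assume $n=\lfloor\min\{\kappa,M\}/12\rfloor\ge1$. Take $a=4\eps$, $\delta=\eps/n$, $x\in\R^n$, $y\in\R$ and
\[
 f_1=a,\qquad f_{j+1}=\phi_\delta(x_j),\qquad g=\phi_\delta(x_n).
\]
In the order $x_1,\dots,x_n,y$, this is a $\delta$-chain with $h\equiv3\eps$. The residual is at least $2\eps$ when $y\le\delta$. The norm and leakage bounds of Lemma~\ref{lem:sub} hold by the same argument, and $x^*$ is constant. After the rescaling \eqref{eq:weights}, its norm is at most $12n\eps/P\le D_x$. Step~3 gives $T^*\ge n/2$.

\paragraph{Step 6: the noise term.}
Consider two pairs of scalar instances. In the first, $f=0$ and $g=\pm2\eps$, with Gaussian noise of variance $\sigma_g^2$ on $g$. In the second, $f=\pm2\eps/P$ and $g=Px$, with Gaussian noise of variance $\sigma_f^2$ on $f$. All four belong to the class and have $h\equiv\pm2\eps$.

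The sign of an $\eps$-accurate output is wrong with probability at most $1/4$. By data processing, the two transcripts in a pair have Kullback--Leibler divergence at least $\frac12\log3$. By Wald's identity, that divergence is the expected number of queries times $8\eps^2/\sigma_g^2$ or $8\eps^2/(P\sigma_f)^2$, respectively. Thus $T^*\ge c\sigma^2/\eps^2$. Steps 4--6 prove the theorem.\qed

\section{Proof of Lemma~\ref{lem:dyadic}}\label{app:dyadic}

We first argue pathwise. Pad the sequences to length $2^J$ with $v_k=0$ and $u_k=u_{K-1}$. Let $I$ range over the dyadic subintervals of $\{0,\dots,2^J-1\}$. Put
\[
 S_I=\sum_{k\in I}v_k,\qquad\mathcal E=\sum_I\norm{S_I}^2 .
\]
Each index lies in $\ell$ such intervals. Expanding $\norm{S_I}^2$ gives
\[
 \sum_k\ip{v_k}{z_k-a}=\frac\beta2\sum_k\norm{v_k}^2-\frac\beta{2\ell}\mathcal E .
\]

For $I$ of length $2^j<2^J$, let $c_I=u_{[k]_j}-u_{[k]_{j+1}}$, which is the same for all $k\in I$. For the whole interval let $c_I=u_0-a$. Then $u_k-a=\sum_{I\ni k}c_I$. At each length, the nonzero $c_I$ are increments of $(a,u)$ over non-overlapping intervals. Hence $\sum_I\norm{c_I}^2\le\ell V(a,u)$, and
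\[
 -\sum_k\ip{v_k}{u_k-a}=-\sum_I\ip{S_I}{c_I}\le\frac\beta{4\ell}\mathcal E+\frac{\ell^2}\beta V(a,u).
\]

Let $s_k=\sum_{i<k}v_i$. As in the Rademacher--Menshov argument, every interval is a disjoint union of at most $2\ell$ dyadic intervals, and disjoint intervals use different ones. So $V(s)\le2\ell\mathcal E$. Since $z_k=a-\frac\beta\ell\sum_j(s_k-s_{[k]_j})$ and $[k]_j$ is nondecreasing in $k$, we have $\sqrt{V(z)}\le2\beta\sqrt{V(s)}$. Thus $V(z)\le8\beta^2\ell\mathcal E$. Combining these estimates,
\begin{equation}\label{eq:pathwise}
 \sum_k\ip{v_k}{z_k-u_k}+\frac{V(z)}{32\beta\ell^2}\le\frac\beta2\sum_k\norm{v_k}^2+\frac{\ell^2}\beta V(a,u).
\end{equation}

Now substitute $v_k=p_k+\xi_k+b_k$ and put $\Sigma=\sum_k\norm{b_k}$. The terms $\ip{\xi_k}{z_k-u_k}$ have mean zero. As $z_0=a$,
\[
 \Bigl|\sum_k\ip{b_k}{z_k-u_k}\Bigr|
 \le\Sigma\bigl(\sqrt{V(z)}+\sqrt{V(a,u)}\bigr)
 \le\frac{V(z)}{64\beta\ell^2}+\frac{\ell^2}\beta V(a,u)+17\beta\ell^2\Sigma^2 .
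\]
Also $\frac12\sum\norm{v_k}^2\le\sum\norm{p_k}^2+2\sum\norm{\xi_k}^2+2\Sigma^2$. Taking expectations in \eqref{eq:pathwise} proves the lemma.\qed

\section{Proofs of Propositions~\ref{prop:solve}--\ref{prop:oracle}}\label{app:components}

We use two elementary facts. First, if $B$ is monotone, $B(z)=0$ and $B(z')+\lambda(z'-a)=0$ with $\lambda>0$, then $\ip{a-z'}{z'-z}\ge0$. Consequently
\begin{equation}\label{eq:anchor}
 \norm{a-z'}\le\norm{a-z}.
\end{equation}

Second, if $q$ is a concatenation of pieces $q^{(i)}$ with first points $a_i$, then
\begin{equation}\label{eq:glue}
 V(q)\le2V(a_1,a_2,\dots)+10\sum_iV(q^{(i)}).
\end{equation}
To see this, subtract $a_i$ from piece $i$ and take any subsequence of the result. Increments within pieces contribute at most $\sum_iV(q^{(i)})$. An increment between pieces $i$ and $j$ contributes at most $2V(q^{(i)})+2V(q^{(j)})$, and each piece takes part in at most two of these. The total is at most $5\sum_iV(q^{(i)})$. The triangle inequality for $\sqrt V$ gives \eqref{eq:glue}.

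\begin{proof}[Proof of Proposition~\ref{prop:solve}]
Write $|X|=(\E\norm X^2)^{1/2}$. We have $S\le2J$ and $1\le\lambda_S<2$. Each $B_i$ is $\lambda_i$-strongly monotone and $\frac15$-cocoercive. Its zero $z_i^*$ is determined before phase $i$, and
\[
 \ip{B_i(z)}{z-z_i^*}\ge\frac{\lambda_i}2\norm{z-z_i^*}^2+\frac1{10}\norm{B_i(z)}^2 .
\]
Apply Lemma~\ref{lem:dyadic} to the queries $q^{(i)}$ of phase $i$, with $p_k=B_i(z_k)$ and $u_k=z_i^*$. Since $\beta_i\le\frac1{10}$, Jensen's inequality gives
\begin{equation}\label{eq:phase}
 \frac{\lambda_in}2|a_{i+1}-z_i^*|^2+\frac{\E V(q^{(i)})}{64\beta_i\ell^2}
 \le\frac{\lambda_in}{32}|a_i-z_i^*|^2+19\beta_i\ell^2\W .
\end{equation}

Put $\omega=50\ell^2\sqrt\W/n$, $r_0=\lambda d$ and $r_i=\lambda_i|a_{i+1}-z_i^*|$. Then $r_i\le\frac14\lambda_i|a_i-z_i^*|+\omega$. Together with \eqref{eq:anchor}, this yields
\[
 r_i\le\tfrac14r_{i-1}+\omega\quad(i\le J),\qquad r_i\le\tfrac12r_{i-1}+\omega\quad(i>J).
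\]
Hence $r_i\le\lambda d+2\omega$ for all $i$, and $r_i\le\bar r:=4^{-J}d+2\omega$ for $i\ge J$.

For $i>J$ we have $|a_{i+1}-a_i|\le r_i/\lambda_i+r_{i-1}/\lambda_{i-1}\le3\bar r/\lambda_i$. Summing the geometric series gives $\lambda_i|w-a_{i+1}|\le3\bar r$ for $i\ge J$. Now
\[
 B(w)=B_S(w)-\sum_{i=J}^{S-1}\lambda_i(w-a_{i+1}),
\]
and $B_S$ is $5$-Lipschitz. Therefore $|B(w)|\le(5+3J)\bar r\le5\ell\bar r$. Squaring and using $2^J\ge640\ell^2$ proves the first bound.

For every $i$, both $|a_i-z_i^*|$ and $|a_{i+1}-z_i^*|$ are at most $d+2\omega/\lambda$. By \eqref{eq:phase}, $\E V(q^{(i)})\lesssim d^2+\W/(\lambda n)^2$. The same bound holds for
\[
 \E V(a_1,\dots,a_{S+1})\le S\sum_i|a_{i+1}-a_i|^2 .
\]
Apply \eqref{eq:glue}, treating $w$ as a final one-point piece.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
The map $B^k$ is $\frac13$-cocoercive and $(1/\kappa+1/\tau)$-strongly monotone. Let $w_k^*$ be its zero. Put
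\[
 u_k=x^*(y_k),\qquad p_k=\tau\bigl(w_k-f(w_k,y_k)\bigr),\qquad r_k=\tau B^k(w_k)=p_k-(z_k-w_k),
\]
and let $Z=\E\sum_k\norm{z_k-w_k^*}^2$ and $\Omega=(\tau/n)^2\W^f$. Apply Proposition~\ref{prop:solve} to each call, conditionally on its taking place, and sum. Since $\tau\le2^J$,
\begin{equation}\label{eq:res}
 \E\sum_k\norm{r_k}^2\le\frac Z{20}+C\ell^6\Omega .
\end{equation}

Monotonicity of $I-f(\cdot,y_k)$ gives $\ip{p_k}{w_k-u_k}\ge0$. Strong monotonicity of $B^k$ gives $\norm{w_k-w_k^*}\le\norm{r_k}$. Hence
\begin{align*}
 \ip{p_k}{z_k-u_k}\ge\ip{p_k}{z_k-w_k}
 &=\tfrac12\bigl(\norm{p_k}^2+\norm{z_k-w_k}^2-\norm{r_k}^2\bigr)\\
 &\ge\tfrac12\norm{p_k}^2+\tfrac14\norm{z_k-w_k^*}^2-\norm{r_k}^2 .
\end{align*}

The difference $v_k-p_k$ is $-\tau/n$ times a sum of $n$ oracle errors. Split it into the sum of their centered parts and the sum of their biases. By orthogonality of martingale differences, this split has energy at most $\Omega$. Apply Lemma~\ref{lem:dyadic} with $\beta=\frac14$, taking for $\F_k$ the history just after $w_k$ is computed. With \eqref{eq:res}, we obtain
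\begin{equation}\label{eq:trackmain}
 \frac14\E\sum_k\norm{p_k}^2+\frac Z5+\frac{\E V(z)}{16\ell^2}\lesssim U+\Omega .
\end{equation}

By \eqref{eq:leak}, $\norm{g(w_k,y_k)-h(y_k)}\le P\norm{p_k}/\tau$. The same splitting of averaged errors gives $\E\sum_k\norm{\hat g_k-g(w_k,y_k)}^2\le2\W^g/n^2$. The first claim now follows from \eqref{eq:trackmain}.

For the second, the fast queries of call $k$ start at $z_k$ and end with repetitions of $w_k$. By Proposition~\ref{prop:solve}, the expected variations of these pieces sum to $\lesssim Z+\Omega$. Conclude with \eqref{eq:glue} and \eqref{eq:trackmain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $e_k^{(j)}$ be the error that tracker $j$ would make if it were called at $y_k$. The trackers have separate memories and samples. These errors are therefore independent of the current draw $R_k$, given the history $\F_k$ before the draw. The coefficients in \eqref{eq:ml} sum to one, so
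\[
 \hat h_k-h(y_k)=\sum_{j=0}^Q2^j\bigl(\mathbf 1\{R_k=j\}-\mathbf 1\{R_k>j\}\bigr)e_k^{(j)} .
\]
The $j$th coefficient has mean zero for $j<Q$ and mean one for $j=Q$. Thus $b_k=\E[e_k^{(Q)}\mid\F_k]$.

The total squared error actually made by tracker $j$ is
\[
 \mathcal D_j=\E\sum_k\mathbf 1\{R_k\ge j\}\norm{e_k^{(j)}}^2=2^{-j}\,\E\sum_k\norm{e_k^{(j)}}^2 .
\]
Cauchy--Schwarz gives
\[
 \E\sum_k\norm{\xi_k}^2\le(Q+1)\sum_j4^j\mathcal D_j,
 \qquad
 \E\Bigl(\sum_k\norm{b_k}\Bigr)^2\le H2^Q\mathcal D_Q\le4^Q\mathcal D_Q .
\]
Tracker $j$ sees a subsequence of the slow points, so its target has expected variation at most $U$. Proposition~\ref{prop:track} with parameters $(2^j\tau,2^jn)$ yields
\[
 4^j\mathcal D_j\lesssim\frac{P^2U}{\tau^2}+\frac{P^2\W_j^f+\W_j^g}{n^2}.
\]
Since $Q+1\le\ell$, the energy bound follows.

Tracker $j$ is called $2^{-j}\E K$ times on average, and each call makes at most $2\ell2^jn$ queries. With primitive oracles this gives $P^2\W_j^f+\W_j^g\le2\ell n\sigma^2\E K$, which proves \eqref{eq:Wprim}.
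\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and its corollaries}\label{app:main}

We first specialize the solver to the slow equation. Let $B(y)=y-h(y)+\lambda y$ and $Y=\Solve(B,0,\lambda,n_1)$, with query sequence $(y_k)$. By \eqref{eq:anchor}, the zero $y_\lambda$ of $B$ satisfies $\norm{y_\lambda}\le\norm{y^*}$. Since $\lambda\norm{Y-y_\lambda}\le\norm{B(Y)}$, we have $\norm{h(Y)-Y}\le2\norm{B(Y)}+\lambda\norm{y^*}$. Proposition~\ref{prop:solve} and $2^{-J}\le\lambda$ give
\begin{equation}\label{eq:outer}
 \E\norm{h(Y)-Y}^2\le3\lambda^2D_y^2+C\ell^6\frac\W{n_1^2},
 \qquad
 \E V(y)\lesssim D_y^2+\frac\W{(\lambda n_1)^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Delta=\min\{\kappa,M\}$, $\chi=\min\{PL,M/\sqrt N\}$ and $\Gamma=2+N+M+\sigma/\eps$. Take $J=\lceil C_1\log\Gamma\rceil$. Every parameter chosen below is at most $C(\ell\Gamma)^C$, with $C$ independent of $C_1$. All conditions of the form ``$\le2^J$'' therefore hold for a large absolute constant $C_1$.

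\emph{Initialization.} We arrange that
\begin{equation}\label{eq:init}
 P^2\,\E\norm{x_0-x^*(0)}^2\le\Delta^2\eps^2 .
\end{equation}
If $M\le\kappa$, take $x_0=0$. Otherwise let $x_0=\Solve(I-f(\cdot,0),0,1/\kappa,n_0)$. By Proposition~\ref{prop:solve} and $2^J\ge M$,
\[
 \E\norm{x_0-f(x_0,0)}^2\le\frac{4^{-J}D_x^2}{20}+\frac{C\ell^7\sigma_f^2}{n_0}\le\frac{\eps^2}{P^2}
\]
for a suitable $n_0\lesssim\kappa+\sigma^2/\eps^2$. Contraction gives \eqref{eq:init}. The cost is $\lesssim\Delta+\sigma^2/\eps^2$.

\emph{Main run.} Take $\lambda=1/(2N)$, $n_1=\lceil640\ell^2/\lambda\rceil$ and $H=2\ell n_1\lesssim N$. Compute $Y$ as above, using the oracle \eqref{eq:ml}. The first slow query is $0$. By \eqref{eq:init} and \eqref{eq:outer},
\[
 P^2U\le2\Delta^2\eps^2+2P^2\min\{L^2\,\E V(y),\,4HD_x^2\}
 \lesssim\Bigl(\chi+\frac\Delta N\Bigr)^2(D_y^2+\W).
\]
Here we used $P^2ND_x^2=D_y^2M^2/N$. The first entry of the minimum is omitted if $L=\infty$.

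By \eqref{eq:Wprim} and \eqref{eq:outer}, there is $\Lambda=C\ell^C\ge1$, independent of $\tau$ and $n$, such that
\[
 \W\le\Lambda\Bigl[\frac{(\chi+\Delta/N)^2}{\tau^2}(D_y^2+\W)+\frac{\sigma^2N}n\Bigr],
 \qquad
 \E\norm{h(Y)-Y}^2\le\lambda^2(3D_y^2+\Lambda\W).
\]
Choose
\[
 \tau=1+2\Lambda\Bigl(\chi+\frac\Delta N\Bigr),\qquad
 n=\Bigl\lceil640\ell^2\min\{\tau,\kappa\}+\frac{4\Lambda^2\sigma^2N}{D_y^2}\Bigr\rceil .
\]
Then $4\Lambda\W\le2D_y^2+\W$. As $\W$ is finite, $\Lambda\W\le D_y^2$. The mean-square residual is thus at most $4\lambda^2D_y^2=\eps^2$.

The expected cost of the main run is at most
\[
 2\ell^2nH\lesssim N\min\{\tau,\kappa\}+\frac{\sigma^2}{\eps^2}
 \lesssim N\bigl(1+\min\{\kappa,\chi\}\bigr)+\Delta+\frac{\sigma^2}{\eps^2}=\mathcal T(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
Translate so that both sets contain the origin. Extend $f$, $g$ and their oracles by first projecting the query onto $\mathcal X\times\mathcal Y$. The extended fast map is a $\mu$-contraction with fixed point $x^*(\Pi_{\mathcal Y}y)$. The reduced map is $h\circ\Pi_{\mathcal Y}$, which is non-expansive and has a fixed point in $\mathcal Y$. By Remark~\ref{rem:leak}, Theorem~\ref{thm:upper} applies with $P=\kappa L_g$ and $L=\infty$. Return $\Pi_{\mathcal Y}Y$. Since $h$ takes values in $\mathcal Y$, this projection does not increase the residual.
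\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:add}]
If $N\le2\kappa_y$, apply Theorem~\ref{thm:upper} directly. Otherwise we restart it. Its proof uses the bound on $y^*$ only through the mean square $d^2$ in Proposition~\ref{prop:solve}. It therefore remains valid when the slow origin is a previously computed random point at root-mean-square distance at most $D_y$ from $y^*$.

Run stage $i=1,2,\dots$ from the previous output, with accuracy $\eps_i=2^{-i}D_y/\kappa_y$ and radius $2\kappa_y\eps_i$. Since $\norm{y-y^*}\le\kappa_y\norm{h(y)-y}$, each stage supplies the radius needed by the next. Stop at the first $i$ with $\eps_i\le\eps$. There are $O(\log N)$ stages, and in each the ratio of radius to accuracy is $2\kappa_y$. Summing their costs proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Constants may now depend on $m$, $P$, $D$, and on $L$ if it is finite. A \emph{polylogarithm} of $t\ge3$ is a quantity $C\log^Ct$. The cost of an oracle is its expected number of primitive queries. Each reduced oracle uses $x_0=0$ and $J=\lceil\log_2(2Hn)\rceil$. The outermost solver uses $J=\lceil\log_2n_1\rceil$.

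\paragraph{Upper bound for $L<\infty$.}
Averaging $1+\lfloor\sigma^2/\eps\rfloor$ samples per query reduces the variance to at most $\eps$. It suffices to prove the cost bound $\widetilde O(1/\eps)$ when $\sigma^2\le\eps$.

We claim that for each $i$ and $H\ge3$ there is an oracle for $\Phi_i$ such that, on every adaptive sequence $q$ of $K\le H$ queries,
\begin{equation}\label{eq:ind}
 \W\le\Lambda_i(H)\bigl(1+\E V(0,q)+\eps\,\E K\bigr),\qquad\text{cost}\le\Lambda_i(H)\,\E K,
\end{equation}
where $\Lambda_i$ is a polylogarithm. For $i=m$ the primitive oracle has this property.

Assume the claim for $i$. Apply Proposition~\ref{prop:oracle} with $\tau=1$, giving each tracker a copy of the oracle for $\Phi_i$ with horizon $4\ell nH^2$. Let $y$ be the sequence of queries to the new oracle, and put $E_0=1+\E V(0,y)+\eps\E K$. Then
\[
 U\le2D^2+2L^2\,\E V(0,y)\le CE_0 .
\]
Let $q^{(j)}$ be the queries of tracker $j$. Let $\W_j$ be the energy of their answers, which dominates $\W_j^f$ and $\W_j^g$. By Proposition~\ref{prop:track},
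\[
 \E V(0,q^{(j)})\lesssim\E V(0,y)+U+\W_j/n^2 .
\]
The induction hypothesis now gives $\W_j\le\Lambda(nE_0+\W_j/n^2)$, where $\Lambda$ is a polylogarithm of $Hn$. A sufficiently large polylogarithm $n$ of $H$ satisfies both $n\ge640\ell^2$ and $n^2\ge2\Lambda$. Then $\W_j\le2\Lambda nE_0$, and Proposition~\ref{prop:oracle} gives both parts of \eqref{eq:ind} for $i-1$.

Finally, use \eqref{eq:outer} with $h=\Phi_1$, $\lambda=\eps/(2D)$, $n_1=\lceil t/\lambda\rceil$ and $H=2\ell n_1$. For a polylogarithm $\Lambda\ge1$ of $t/\eps$,
\[
 \W\le\Lambda(t+\W/t^2),\qquad
 \E\norm{\Phi_1(Y)-Y}^2\le\lambda^2(3D^2+\Lambda\W/t^2).
\]
Choose a polylogarithm $t$ of $1/\eps$ with $t\ge\max\{640\ell^2,2\Lambda^2\}$. Then $\W\le2\Lambda t$, so the mean-square residual is at most $\eps^2$. The cost is $\widetilde O(1/\eps)$.

\paragraph{Upper bound for $L=\infty$.}
Put $\theta_i=1-2^{i-m}$. We claim that for each $i$, $H\ge3$ and $v\in(0,1]$ there is an oracle for $\Phi_i$ such that, on $K\le H$ adaptive queries,
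\[
 \W\le v\,\E K,\qquad
 \text{cost}\le\Lambda_i(H/v)\bigl(v^{-\theta_i}+\sigma^2/v\bigr)\E K,
\]
where $\Lambda_i$ is a polylogarithm. For $i=m$, average primitive samples.

Given the claim for $i$, apply Proposition~\ref{prop:oracle}. Give each tracker an oracle for $\Phi_i$ with parameter $\sqrt v$ and horizon $4\ell nH^2$. Since $U\le4D^2\E K$ and $\W_j\le2\ell n\sqrt v\,\E K$,
\[
 \W\le C\ell^C\bigl(\tau^{-2}+\sqrt v/n\bigr)\E K .
\]
Take $\tau=t/\sqrt v$ and $n=\lceil t\tau\rceil$, where $t$ is a sufficiently large polylogarithm of $H/v$. Then $n\ge640\ell^2\tau$ and $\W\le v\E K$. Up to a polylogarithm, the cost per query is
\[
 v^{-1/2}\bigl(v^{-\theta_i/2}+\sigma^2v^{-1/2}\bigr)=v^{-\theta_{i-1}}+\sigma^2/v .
\]
This proves the claim.

Use \eqref{eq:outer} with $\lambda=\eps/(2D)$ and an admissible $n_1=\widetilde O(1/\eps)$. Taking $v$ to be $\eps$ divided by a large polylogarithm of $1/\eps$ makes the output $\eps$-accurate. The cost is $\widetilde O(\eps^{-1-\theta_1}+\sigma^2\eps^{-2})$, and $1+\theta_1=2-2^{1-m}$.

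\paragraph{Lower bounds.}
If all faster maps are zero, Steps 1, 3 and 6 of Appendix~\ref{app:lower} give $\Omega(\eps^{-1}+\sigma^2\eps^{-2})$ for every $L$.

Now let $L=\infty$. Let $\Phi_1$ be the chain \eqref{eq:base} with $K=\lfloor1/(4\eps)\rfloor$. It has a fixed point of norm at most $1$, and $a\le K^{-1/2}$. For $i=2,\dots,m$, obtain $\Phi_i$ from $\Phi_{i-1}$ by Lemma~\ref{lem:sub} with
\[
 n_i=\bigl\lfloor K^{2^{1-i}}\bigr\rfloor .
\]
Then multiply the variables of level $i$ by $c_i$, where $c_1=1$ and $c_i=c_{i-1}\sqrt{n_i}$.

The $c_i$ are nondecreasing, so the leakage constant at level $i$ is at most $c_{i-1}\sqrt{n_i}/c_i=1$. By induction, $c_{i-1}a\le K^{-2^{1-i}}$. The equilibrium at level $i$ therefore has norm at most $c_i\sqrt{n_i}\,a=c_{i-1}n_ia\le1$. Rescaling a whole level preserves non-expansiveness in that level, so Assumption~\ref{as:multi} holds.

The final chain has length
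\[
 1+(K-1)\prod_{i=2}^m(n_i+1)\ \ge\ (K-1)\,K^{1-2^{1-m}},
\]
and its last coordinate is the last coordinate of $\Phi_1$. By \eqref{eq:hard} and Step~3 of Appendix~\ref{app:lower}, $T_m^*(\eps)=\Omega(\eps^{-(2-2^{1-m})})$.\qed

\end{document}
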